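\documentclass[leqno,12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimal enclosing balls via the best iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepping repeatedly toward a furthest point of a set yields a nearly minimal enclosing ball. Goodwin and Lewis recently showed that the error after $N$ steps is $O(1/N)$ in geodesic spaces of nonpositive curvature, and $O(1/\sqrt N)$ when the curvature is bounded above and the diameter is suitably restricted. We give simpler proofs of both results, with the same stepsizes and constants, by comparing each step directly with the best ball found. The first proof reduces to one use of the curvature inequality and a one-line induction. The second replaces proximal point theory by a short calculation on the sphere. Both bound the relative error.
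\end{abstract}

\bigskip

Given a bounded subset $A$ of a metric space $(X,d)$, how small can a ball containing $A$ be? This is the \emph{minimal enclosing ball problem}, and the center of an optimal ball is called a \emph{center} of $A$. In the plane, the question goes back to Sylvester \cite{Sylvester}.

B\u{a}doiu and Clarkson \cite{BC} proposed approximating the center of a Euclidean set by moving, again and again, part of the way toward its most distant point. Their method makes sense whenever $X$ is \emph{uniquely geodesic}, meaning that any two points $x,y$ are the ends of exactly one isometric copy of the interval $[0,d(x,y)]$. For $t\in[0,1]$, we write $(1-t)x+ty$ for the point of this segment whose distance from $x$ is $t\,d(x,y)$.

\begin{algorithm}[h!]
\caption{Furthest point iteration}
\label{alg}
\begin{algorithmic}
\Require a point $x^0\in A$ and stepsizes $t_0,t_1,\ldots\in[0,1]$
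\For{$k=0,1,2,\dots$}
\State Let $a^k$ maximize $d(x^k,\cdot)$ over $A$
\State $x^{k+1}\leftarrow(1-t_k)x^k+t_ka^k$
\EndFor
\end{algorithmic}
\end{algorithm}

Arnaudon and Nielsen \cite{AN} carried this iteration over to Riemannian manifolds. Lewis, L\'opez-Acedo and Nicolae \cite{LLN} then obtained an $O(1/\sqrt N)$ rate in all \emph{Hadamard spaces}, which are the complete spaces with the following property.

\begin{definition}
A uniquely geodesic space is \emph{CAT(0)} when all points $x,y,z$ and all $t\in[0,1]$ satisfy
\begin{equation}
\label{cat0}
d^2\big((1-t)x+ty,\,z\big)~\le~(1-t)\,d^2(x,z)+t\,d^2(y,z)-t(1-t)\,d^2(x,y).
\end{equation}
\end{definition}

\noindent
Hilbert spaces, hyperbolic spaces and metric trees are examples \cite{BH}. On Hadamard manifolds, the faster rate $O(1/N)$ follows from work of Criscitiello and Kim \cite{CK}. Goodwin and Lewis \cite[Theorem 1]{GL} established it in every Hadamard space.

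Their argument, the simplest we know of in that generality, has four stages. It applies inequality \eqref{cat0} to a single step, bounds the objective from above along the whole trajectory by an induction using convexity, reweights the resulting inequalities so that their sum telescopes, and finally passes from a weighted average to the best iterate.

We keep only the first stage. In inequality \eqref{cat0} for step $k$, the objective value $d^2(x^k,a^k)$ occurs just once, with a nonpositive coefficient. All we need is therefore a \emph{lower} bound on that value, and the best value found during the run is one. Substituting it at the outset leaves a scalar recursion for the error.

We work in the setting of \cite{GL}.

\begin{assumption}\label{A}~
\begin{enumerate}[label=(\roman*)]
\item The space $(X,d)$ is Hadamard.
\item The set $A\subset X$ is nonempty and has finite diameter $D$.
\item For every $x\in X$, the maximum $F(x)=\max_{a\in A}d^2(x,a)$ is attained.
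\end{enumerate}
\end{assumption}

\noindent
The function $F$ then has a minimizer, the center $x_A$ \cite[II.2.7]{BH}. Throughout, we fix the number of steps $N$ and denote the best value found by
\[
m~=~\min_{k=0,\dots,N}F(x^k).
\]
Because $x^0\in A$, we have $m\le F(x^0)\le D^2$.

The stepsizes in \cite[Theorem 1]{GL} are $t_k=\frac2{k+1}$, the first of which lies outside $[0,1]$. How that step is interpreted does not matter here: in the next result, $x^1$ may be any point of $X$.

\begin{theorem}
\label{fast}
Under Assumption \ref{A}, running Algorithm \ref{alg} with $t_k=\frac{2}{k+1}$ for $k\ge1$ gives
\[
m-\min F~\le~\frac{4m}{N+1}~\le~\frac{4D^2}{N+1}.
\]
\end{theorem}

\begin{proof}
The claim is trivial for $N\le3$, so suppose $N>3$. For $2\le k<N$, we know $d^2(a^k,x_A)\le\min F$ and $d^2(x^k,a^k)\ge m$, so inequality \eqref{cat0} gives
\[
d^2(x^{k+1},x_A)~\le~(1-t_k)\,d^2(x^k,x_A)+t_k\min F-t_k(1-t_k)\,m .
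\]
In terms of $e_k=m-\min F+d^2(x^k,x_A)$, this reads
\begin{equation}
\label{rec}
e_{k+1}~\le~(1-t_k)\,e_k+t_k^2\,m .
\end{equation}
Hence $e_k\le\frac{4m}{k+1}$ for $2\le k\le N$, by induction. Indeed, $t_1=1$ puts the iterate $x^2$ in $A$, so $e_2\le m$, and the inductive step is
\[
e_{k+1}~\le~\frac{k-1}{k+1}\cdot\frac{4m}{k+1}+\frac{4m}{(k+1)^2}
~=~\frac{4mk}{(k+1)^2}~\le~\frac{4m}{k+2}.
\]
Thus $m-\min F\le e_N\le\frac{4m}{N+1}$.
\end{proof}

Recursions of the form \eqref{rec}, and the induction that solves them, are classical for the Frank--Wolfe method \cite{FW,Jaggi}. In Euclidean space, Algorithm~\ref{alg} is that method applied to the dual problem, a viewpoint that yields relative error $O(1/N)$ \cite{Yildirim,Clarkson}. See \cite{Bach,GrimmerLi} for the corresponding duality for subgradient methods, and \cite{GHM} for a recent Euclidean argument with constant stepsize. In the proof above, $\min F-d^2(x^k,x_A)$ takes the place of the dual objective value, so no dual problem is needed. A recursion for $d^2(x^k,x_A)$ alone appears in \cite{AN}, where it rests on a quadratic growth lemma and a lower curvature bound.

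The same substitution simplifies the second result of \cite{GL}, which allows positive curvature.

\begin{assumption}\label{B}
Conditions (ii) and (iii) of Assumption \ref{A} hold in a complete CAT($\kappa$) space $(X,d)$. When $\kappa>0$, the diameter of $X$ is below $\frac{\pi}{2\sqrt\kappa}$.
\end{assumption}

\noindent
Geodesics remain unique and the center $x_A$ still exists \cite[II.1.4 and II.2.7]{BH}. We may assume $\kappa\in\{0,1\}$. Indeed, for $\kappa<0$ the space is CAT(0) \cite[II.1.12]{BH}, while for $\kappa>0$, multiplying the metric by $\sqrt\kappa$ makes it CAT(1), leaves the iterates unchanged, and multiplies $F$, $m$ and $D^2$ by the same factor.

About CAT(1) spaces we need only the definition \cite[II.1.1]{BH}. A geodesic triangle of perimeter less than $2\pi$ has a \emph{comparison triangle} with the same side lengths on the unit sphere in $\mathbb R^3$, and the distance between two of its points is at most the spherical distance between their counterparts.

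To control a step, \cite[Lemma 1]{GL} expresses it as a proximal map and appeals to an estimate of Ohta and P\'alfia \cite{OP}. We can avoid that theory by measuring progress with the \emph{chord length}
\[
c=d\quad\text{if }\kappa=0,
\qquad\qquad
c=2\sin(d/2)\quad\text{if }\kappa=1 .
\]
In both cases $0\le c\le d$, and in the second, $c^2=2-2\cos d$.

\begin{lemma}
\label{step}
Under Assumption \ref{B} with $\kappa\in\{0,1\}$, let $x,y,z\in X$ and $p=(1-t)x+ty$, where $0<t<1$. If $d(z,y)<d(p,y)$, then
\[
c^2(x,z)-c^2(p,z)~\ge~t\,\big(d^2(p,y)-d^2(z,y)\big).
\]
\end{lemma}

\begin{proof}
For $\kappa=0$, use inequality \eqref{cat0} and $(1-t)\,d^2(x,y)\ge d^2(p,y)$.

For $\kappa=1$, put $s=d(x,p)$, $\ell=d(p,y)$ and $r=d(z,y)$, so $r<\ell<\frac\pi2$. Take a comparison triangle $\bar x,\bar y,\bar z$, let $\gamma$ traverse the side from $\bar x$ to $\bar y$ at unit speed, and set $u=\langle\gamma,\bar z\rangle$. Then
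\[
u''=-u,\qquad u(0)=\cos d(x,z),\qquad u(s)\le\cos d(p,z),\qquad u(s+\ell)=\cos r .
\]
Solving the differential equation from time $s$ gives
\[
\cos r~=~u(s)\cos\ell+u'(s)\sin\ell~\le~\cos\ell+u'(s)\sin\ell ,
\]
and therefore, since the sine is concave on $[0,\ell]$,
\[
u'(s)~\ge~\int_r^\ell\frac{\sin v}{\sin\ell}\,dv~\ge~\int_r^\ell\frac v\ell\,dv~=~\frac{\ell^2-r^2}{2\ell}.
\]
The open hemisphere centered at $\bar z$ contains $\bar x$ and $\bar y$, and hence the side joining them. Thus $u$ is positive, and consequently concave, so
\[
c^2(x,z)-c^2(p,z)~\ge~2\big(u(s)-u(0)\big)~\ge~2s\,u'(s)~\ge~\frac s\ell\,(\ell^2-r^2).
\]
Finally, $\frac s\ell=\frac t{1-t}\ge t$.
\end{proof}

We now recover \cite[Theorem 2]{GL}. The argument follows the pattern of Novikoff's analysis of the perceptron \cite{Novikoff}: if every iterate is poor, then every step makes a fixed amount of progress toward the solution.

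\begin{theorem}
\label{slow}
Under Assumption \ref{B}, running Algorithm \ref{alg} with the constant stepsize $t=\frac1{\sqrt{2(N+1)}}$ gives
\[
m-\min F~\le~\frac{2\sqrt2\,m}{\sqrt{N+1}}~\le~\frac{2\sqrt2\,D^2}{\sqrt{N+1}}.
\]
\end{theorem}

\begin{proof}
We must show $m-\min F\le4tm$. Set $g=(1-t)^2m-\min F$. Since $m-\min F\le g+2tm$, it suffices to prove $g\le2tm$, and we may suppose $g>0$. Continue the run to $x^{N+1}$. For $k=0,\dots,N$ we have
\[
d^2(x^{k+1},a^k)-d^2(x_A,a^k)~\ge~(1-t)^2F(x^k)-\min F~\ge~g ,
\]
so by Lemma \ref{step}, each of these steps decreases $c^2(\cdot,x_A)$ by at least $tg$. As $x^0\in A$, we conclude
\[
\frac g{2t}~=~(N+1)\,tg~\le~c^2(x^0,x_A)~\le~\min F~\le~m. \qedhere
\]
\end{proof}

The existence of the center is only a convenience. Both proofs remain valid with $x_A$ replaced by any point $z$ satisfying $F(z)\le m$, and $\min F$ by $F(z)$. The theorems therefore hold without completeness, with $\inf F$ in place of $\min F$.

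Passing from squared radii to radii is also quick. Each theorem has the form $m-R^2\le\eta m$, where $R=\sqrt{\min F}$ is the optimal radius. Unless $m=0$, we may divide by $\sqrt m+R$ and use $\sqrt m\le D\le2R$ to obtain
\[
\sqrt m-R~\le~\eta\sqrt m~\le~2\eta R .
\]
The best radius found is thus within $\epsilon>0$ of optimal for $N=\lfloor 8R/\epsilon\rfloor$ in Theorem~\ref{fast}, and for $N=\lfloor32R^2/\epsilon^2\rfloor$ in Theorem~\ref{slow}. These are the iteration counts stated in \cite{GL}.

We close with an example explaining why the two rates differ. It adapts the regular simplex, the standard hard instance for Frank--Wolfe methods \cite{Clarkson,Jaggi}. Let $A$ consist of $n=N+2$ unit vectors in $\mathbb R^n$ with pairwise inner products $\theta\in[0,1)$, and allow arbitrary stepsizes in $[0,1]$.

First take $\theta=0$ and $X=\mathbb R^n$. Each of $x^0,\dots,x^N$ is a convex combination of at most $N+1$ points of $A$, so its squared distance to an omitted point is at least $1+\frac1{N+1}$. Since $F(0)=1$ and $D^2=2$, we obtain $m-\min F\ge\frac{D^2}{2(N+1)}$.

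Next take $\theta>0$, and let $X$ be the set of unit vectors in the convex cone generated by $A$, with the angular metric. This spherical simplex has diameter $\arccos\theta$, so Assumption \ref{B} holds with $\kappa=1$. Each of $x^0,\dots,x^N$ is now a combination of at most $N+1$ points of $A$ with coefficients in $[0,1]$, so its inner product with an omitted point is at most $n\theta$. Hence $m\to\pi^2/4$ as $\theta\downarrow0$. However, the normalized sum of the points of $A$ has inner product at least $1/\sqrt n$ with each of them, so $R\le\frac\pi2-\frac1{\sqrt n}$. For small $\theta$ we deduce $m-\min F\ge\frac2{\sqrt{N+2}}$. No choice of stepsizes, therefore, improves either theorem by more than a constant factor.

\end{document}
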